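# Exact Asymptotics of the Two-Stage Maximum Score Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact convergence rate and the asymptotic distribution of the kernel two-stage maximum score (TSMS) estimator of Gao, Xu and Xu (2020) in the binary choice model, for every dimension $d\ge2$ and every vanishing bandwidth. With smoothness of order $s$, the best rate is $n^{-s/(2s+1)}$ for $d\le s+2$, $n^{-2s/(3s+d)}$ for $s+2<d<3s$, and $n^{-1/3}$ for $d\ge3s$. These rates come with matching lower bounds. They improve the known bounds whenever $d\ge s+2$, and by a power of $n$ when $d>3s$. We give one bootstrap procedure that is valid in all phases. We also show that the phase transitions can be removed: after finitely many realignments of the first-stage kernel, the estimator is asymptotically normal at rate $n^{-s/(2s+1)}$ in every dimension.

**Keywords:** maximum score, two-stage estimation, degenerate U-process, cube-root asymptotics, bootstrap

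## 1 Introduction

The maximum score (MS) estimator of Manski (1975, 1985) is designed for the binary choice model
$$y_i=\mathbb 1\{X_i'\theta_0\ge\epsilon_i\},\qquad \operatorname{med}(\epsilon_i\mid X_i)=0,\qquad X_i\in\mathbb R^d, \tag{1}$$
in which $h_0(x):=\mathbb E[y_i-\frac12\mid X_i=x]$ has the sign of $x'\theta_0$. It converges at rate $n^{-1/3}$ (Kim and Pollard, 1990). Under smoothness of order $s$, the smoothed maximum score (SMS) estimator attains the minimax rate $n^{-s/(2s+1)}$ (Horowitz, 1992, 1993).

Gao, Xu and Xu (2020, GXX hereafter) study the two-stage maximum score estimator, which maximizes
$$Q_n(\theta):=\frac1n\sum_{i=1}^n\hat h(X_i)\mathbb 1\{X_i'\theta\ge0\} \tag{2}$$
for a nonparametric first stage $\hat h$. Criteria of this form extend to multi-index models in which MS and SMS are unavailable. For a kernel first stage, GXX obtain upper bounds with phase transitions at $d=s+2$ and $d=3s$. Beyond the second transition their bound is about $n^{-s/d}$ and their limit is a pure bias. They leave open a complete distribution theory and an inference procedure.

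This paper provides both. For the Gaussian-kernel estimator in the main theorems of GXX, where $s=2$, the comparison is as follows.

| $d$ | Upper bound of GXX | Exact optimal rate | Random part of the limit |
|---|---|---|---|
| $2,3$ | $n^{-2/5}$ | $n^{-2/5}$ | normal |
| $4$ | $n^{-2/5}(\log n)^{1/3}$ | $n^{-2/5}$ | normal plus Kim–Pollard type |
| $5$ | $n^{-4/11}(\log n)^{1/3}$ | $n^{-4/11}$ | Kim–Pollard type |
| $\ge6$ | $n^{-2/d}(\log n)^{4/d}$ | $n^{-1/3}$ | Kim–Pollard type |

First, we find the exact order and the limit law of the estimation error at every bandwidth, including bandwidths at which $\hat h$ is inconsistent (Theorems 1 and 2). We do not need the assumption of GXX that $h_0$ and $\hat h$ lie in a fixed ball of $C^{d+1}$, and the covariate density may be unknown.

Second, we construct a multiplier bootstrap that is valid whenever the bias is negligible, whichever limit law applies (Theorem 3).

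Third, we show that the dependence on $d$ is caused by isotropic smoothing. A kernel stretched along the estimated hyperplane restores the rate $n^{-s/(2s+1)}$ and asymptotic normality for all $d$ (Theorem 4).

The closest work after GXX is Chen, Gao and Wen (2025). They replace the indicator in (2) by a ReLU criterion and obtain the rate $n^{-s/(2s+1)}$ when $s>d$. For $s=2$ this condition excludes every $d\ge2$. Since SMS already attains that rate, our contribution concerns the two-stage criterion and not the minimax rate of the model.

Several of our tools have precedents. Cattaneo, Crump and Jansson (2014) showed that a degenerate U-statistic can be of first order for average derivative estimators with small bandwidths. Seo and Otsu (2018) study cube-root asymptotics for bandwidth-dependent sample averages. Jun, Pinkse and Wan (2015) obtain several limit laws, and inference that adapts among them, for Laplace versions of MS. Our bootstrap takes its estimated quadratic drift from Cattaneo, Jansson and Nagasawa (2020). Our proof that the limit laws are continuous adapts the Cameron–Martin argument of Cattaneo, Cox, Jansson and Nagasawa (2025). The stretched kernels follow the structural adaptation idea of Hristache, Juditsky and Spokoiny (2001).

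## 2 TSMS Estimator in the Binary Choice Model

### 2.1 Model Setup

Fix $d\ge2$ and an even integer $s\ge2$. Let $\mathbb B$ be the open unit ball of $\mathbb R^d$, and write $Y_i:=y_i-\frac12$.

**Assumption 1.**

(a) The sample is i.i.d. and follows (1), with $\theta_0\in\mathbb S^{d-1}$.

(b) The conditional CDF $F(\epsilon|x)$ of $\epsilon_i$ has bounded continuous derivatives up to order $s$ on $\mathbb R\times\mathbb B$.

(c) Its density $f(\epsilon|x)$ is positive, and $F(0|x)=\frac12$.

(d) $X_i$ has a density $p$ that vanishes outside $\mathbb B$. On $\mathbb B$, $p$ is positive and has bounded continuous derivatives up to order $s$.

For a bandwidth $b=b_n\to0$, the first stage is
$$\hat h(x):=\frac{\omega(x)}n\sum_{j=1}^nY_jK_n(x-X_j),\qquad K_n(u):=b^{-d}K(u/b). \tag{3}$$
Its target is $\omega ph_0$, which has the sign of $h_0$ wherever the weight $\omega$ is positive. The TSMS estimator $\hat\theta$ is any measurable maximizer of (2) on $\mathbb S^{d-1}$.

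**Assumption 2.**

(a) $K$ is continuous and spherically symmetric, with $K(0)>0$ and $|K(u)|\le Ce^{-\|u\|/C}$ for some $C$. Moreover $\int K=1$ and $\int u_1^kK(u)\,du=0$ for $1\le k<s$. We write $\mu_s:=\int u_1^sK(u)\,du$, which may be zero.

(b) $\omega$ is nonnegative and Lipschitz on $\mathbb B$, with $\omega(0)>0$. It vanishes for $\|x\|\ge\varrho$, where $\varrho\le1$ if $s=2$ and $\varrho<1$ if $s>2$.

The estimator in Theorems 1 and 2 of GXX is the case of $s=2$, Gaussian $K$, uniform $p$ and constant $\omega$. For $s>2$ we trim, unlike GXX, to avoid boundary bias.

In the analysis we use orthonormal coordinates $x=(x_1,x_\perp)$ with $x_1=x'\theta_0$. Put $H:=\theta_0^\perp$ and $H_1:=H\cap\mathbb B$. Let $\lambda(a):=\int_HK(a,z)\,dz$ and $\Lambda(a):=\int_{-\infty}^a\lambda$. With $\Delta$ the Laplacian and $\pi\in[0,1]$, define
$$V_\pi:=\int_{H_1}\omega p\,(\pi p+1-\pi)f(0|z)\,zz'\,dz,\qquad A:=\frac{\mu_s}{s!}\int_{H_1}\omega p\,\Delta^{s/2}(h_0p)\,z\,dz,$$
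$$\Omega:=\frac{\|\lambda\|_2^2}4\int_{H_1}\omega^2p^3\,zz'\,dz,\qquad \Gamma_0(t):=\frac{\|K\|_2^2}4\int_{H_1}\omega^2p^2\,|z't|\,dz .$$
The matrices $V_\pi$ and $\Omega$ are positive definite on $H$, and inverses are taken on $H$. The symbol $\lesssim$ hides constants that do not depend on $n$.

### 2.2 Asymptotic Theory

We regard the criterion as a weighted sum of the outcomes. For $\theta\ne0$ let
$$D_\theta(x):=\omega(x)\big(\mathbb 1\{x'\theta\ge0\}-\mathbb 1\{x'\theta_0\ge0\}\big),$$
$$k_{ij}:=\frac{K_n(X_i-X_j)}{n-1+K_n(0)},\qquad W_j(\theta):=\sum_{i=1}^nk_{ij}D_\theta(X_i).$$
Then $\hat\theta$ maximizes
$$M_n(\theta):=\frac{n\,[Q_n(\theta)-Q_n(\theta_0)]}{n-1+K_n(0)}=\frac1n\sum_{j=1}^nY_jW_j(\theta).$$
Each observation gives itself the weight $k_{jj}=1-\pi_n$, where
$$\pi_n:=\frac{n-1}{n-1+K_n(0)}\asymp\min\{1,nb^d\}.$$
So $M_n$ mixes a weighted MS criterion and a U-process in the proportions $1-\pi_n$ and $\pi_n$. Only the second part is biased.

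With $\zeta_j:=Y_j-h_0(X_j)$, define the noise $N_n$ and the remainder $R_n$ by
$$M_n=\mathbb EM_n+N_n+R_n,\qquad N_n(\theta):=\frac1n\sum_j\zeta_jW_j(\theta). \tag{4}$$
For use in Section 3, let $N_n^*$ be $N_n$ with $\zeta_j$ replaced by $e_j/2$, where the $e_j$ are i.i.d. uniform signs independent of the data.

The first lemma describes the mean. Put $g:=h_0p$, extended by zero outside $\mathbb B$, and
$$g_n:=K_n*g,\qquad \beta_n:=\sup_{z\in H,\,\|z\|<\varrho}|g_n(z)|,\qquad B_n:=\int_{H_1}\omega p\,g_n\,z\,dz.$$

**Lemma 1.** *Under Assumptions 1–2:*

*(i) As $n\to\infty$ and $t\to0$ in $H$,*
$$\mathbb EM_n(\theta_0+t)=\pi_nB_n't-\tfrac12t'V_{\pi_n}t+o(\|t\|^2).$$

*(ii) $\beta_n=O(b^s)$ and $B_n=b^s(A+o(1))$.*

The random terms are governed by
$$r_n:=\min\Big\{n^{-1/3},\ \max\big\{(nb)^{-1/2},(n^2b^d)^{-1/3}\big\}\Big\}.$$
Here $n^{-1/3}$ and $(nb)^{-1/2}$ are the noise levels of MS and SMS. The last entry is a cube-root rate whose effective sample size $n^2b^d$ is the order of the number of pairs within one bandwidth of each other.

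**Lemma 2.** *Under Assumptions 1–2, uniformly in $r_n\le\delta\le2$, and with suprema over unit vectors satisfying $\|\theta-\theta_0\|\le\delta$,*
$$\mathbb E\sup|N_n|+\mathbb E\sup|N_n^*|\lesssim r_n\delta,\qquad \mathbb E\sup|R_n|\lesssim(b+\delta)r_n\delta+(\pi_n\beta_n+\delta)\sqrt{\delta/n}.$$

To describe limits, suppose that $n^{1/3}b\to\ell\in[0,\infty]$ and $\pi_n\to\pi\in[0,1]$. There are two regimes.

**Regime I:** $(\ell,\pi)=(\infty,1)$. Put $r:=r_n$, and suppose that $(nbr^2)^{-1}\to\gamma_1$ and $(n^2b^dr^3)^{-1}\to\gamma_2$. Then $\max\{\gamma_1,\gamma_2\}=1$. Define
$$\Gamma(t):=\gamma_1t'\Omega t+\gamma_2\Gamma_0(t).$$

**Regime II:** $(\ell,\pi)\ne(\infty,1)$. Put $r:=n^{-1/3}$, so that $r\asymp r_n$. Define
$$\Gamma(t):=\frac14\int_{H_1}\omega^2p\int_{\mathbb R}\big[(1-\pi)I_0(\xi,z't)+\pi p(z)I_\ell(\xi,z't)\big]^2d\xi\,dz+\frac{\pi(1-\pi)}{K(0)}\Gamma_0(t).$$
Here $I_\ell(\xi,a):=\Lambda((\xi+a)/\ell)-\Lambda(\xi/\ell)$ for $0<\ell<\infty$, while $I_0(\xi,a):=\mathbb 1\{\xi+a\ge0\}-\mathbb 1\{\xi\ge0\}$ and $I_\infty:=0$.

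Every subsequence of bandwidths has a further subsequence in one of these regimes. Let $G$ be the continuous centered Gaussian process on $H$ with $G(0)=0$ and $\mathbb E(G(t)-G(\tilde t))^2=\Gamma(t-\tilde t)$. Define $G_0$ from $\Gamma_0$ in the same way.

**Lemma 3.** *Under Assumptions 1–2 and in either regime, $t\mapsto r^{-2}N_n(\theta_0+rt)$ converges weakly to $G$, uniformly on compact sets. The same holds for $N_n^*$, conditionally on the data in probability.*

These three lemmas lead to the main results.

**Theorem 1 (Rate of Convergence).** *Let Assumptions 1–2 hold, let $b\to0$ at any speed, and put*
$$\delta_n:=b^s\min\{1,nb^d\}+r_n.$$

*(i) $\|\hat\theta-\theta_0\|=O_p(\delta_n)$.*

*(ii) If $A\ne0$, this order is exact:*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P\big(\|\hat\theta-\theta_0\|\le\varepsilon\delta_n\big)=0. \tag{5}$$

*(iii) The smallest possible order of $\delta_n$ is*
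$$\rho_n:=\begin{cases}n^{-s/(2s+1)},&d\le s+2,&\text{attained by }b\asymp n^{-1/(2s+1)},\\ n^{-2s/(3s+d)},&s+2<d<3s,&\text{attained by }b\asymp n^{-2/(3s+d)},\\ n^{-1/3},&d\ge3s,&\text{attained by }b\lesssim n^{-4/(3d+3s)}.\end{cases}$$

A kernel with $\mu_s=0$ makes $A$ vanish, but this does not help in the worst case.

**Corollary 1.** *For every $K$ and $\omega$ satisfying Assumption 2 and every $b\to0$, there is a sequence of models satisfying Assumption 1, with common derivative bounds, along which (5) holds. Hence no such kernel and bandwidth improve on $\rho_n$ uniformly.*

The upper bound also covers local sieves, such as orthogonal projections onto piecewise polynomials of degree less than $s$ on a grid of mesh $b$.

**Corollary 2.** *Let Assumptions 1 and 2(b) hold with $\varrho<1$. In (3), replace $K_n(x-X_j)$ by $K_n(x,X_j)$, where*
$$|K_n(x,u)|\lesssim b^{-d}e^{-\|x-u\|/(Cb)},\qquad K_n(x,x)\gtrsim b^{-d},$$
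*and $\int K_n(x,u)q(u)\,du=q(x)$ for all polynomials $q$ of degree less than $s$. Then $\|\hat\theta-\theta_0\|=O_p(\delta_n)$.*

**Theorem 2 (Asymptotic Distribution).** *Let Assumptions 1–2 hold in either regime, and suppose that $\pi_nb^s/r\to\kappa\in[0,\infty]$.*

*(i) In Regime I with $\kappa<\infty$,*
$$r^{-1}(\hat\theta-\theta_0)\xrightarrow{d}\kappa V_1^{-1}A+\gamma_1^{1/2}V_1^{-1}Z+\gamma_2^{1/3}\arg\max_{t\in H}\big\{G_0(t)-\tfrac12t'V_1t\big\},$$
*where $Z\sim\mathcal N(0,\Omega)$ is independent of $G_0$.*

*(ii) In Regime II with $\kappa<\infty$,*
$$n^{1/3}(\hat\theta-\theta_0)\xrightarrow{d}\kappa V_\pi^{-1}A+\arg\max_{t\in H}\big\{G(t)-\tfrac12t'V_\pi t\big\}.$$

*(iii) If $\kappa=\infty$, then $(\pi_nb^s)^{-1}(\hat\theta-\theta_0)\xrightarrow{p}V_\pi^{-1}A$.*

Take $b$ equal to the power of $n$ displayed in Theorem 1(iii). For $d<3s$, part (i) applies with $\kappa=1$. The pair $(\gamma_1,\gamma_2)$ is $(1,0)$ for $d<s+2$, $(1,1)$ for $d=s+2$, and $(0,1)$ for $d>s+2$. For $d=3s$, part (ii) applies with $0<\pi<1$. For $d>3s$ it applies with $\pi=0$, so the estimator has the limit law of the $\omega$-weighted MS estimator, shifted by a bias.

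Theorem 2 also corrects Theorem 2(ii) of GXX. Under their normalization $n^{4/(d+6)}(\log n)^{-1/3}$ the limit is zero. The logarithm must be dropped, and at $d=4$ an independent normal term then appears.

## 3 Inference

Choose $\eta_n\to0$ with $r_n/\eta_n\to0$; for example, $\eta_n=n^{-1/7}$ always qualifies. With $\iota_k$ the coordinate vectors, define
$$\hat V_{kl}:=\hat\theta_k\hat\theta_l-\frac1{4\eta_n^2}\sum_{\sigma,\tau=\pm1}\sigma\tau\,M_n(\hat\theta+\sigma\eta_n\iota_k+\tau\eta_n\iota_l).$$
Let $\hat\theta^*$ maximize
$$N_n^*(\theta)-N_n^*(\hat\theta)-\tfrac12(\theta-\hat\theta)'\hat V(\theta-\hat\theta) \tag{6}$$
over $\mathbb S^{d-1}$, to within $n^{-2}$. Both expressions are computable because the terms involving $\theta_0$ cancel. Write $\mathbb P^*$ for probability given the data.

**Theorem 3 (Bootstrap Validity).** *Let Assumptions 1–2 hold and $b\to0$. Suppose either that $\pi_nb^s=o(r_n)$, or that $\pi_nb^s=O(r_n)$ and $\mu_s=0$. Then, for every $w\in\mathbb R^d$ not proportional to $\theta_0$,*
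$$\sup_x\Big|\mathbb P^*\big(w'(\hat\theta^*-\hat\theta)\le x\big)-\mathbb P\big(w'(\hat\theta-\theta_0)\le x\big)\Big|\xrightarrow{p}0.$$
*If $q^*_\alpha$ is the conditional $\alpha$-quantile of $w'(\hat\theta^*-\hat\theta)$, the interval $[w'\hat\theta-q^*_{1-\alpha/2},\,w'\hat\theta-q^*_{\alpha/2}]$ covers $w'\theta_0$ with probability tending to $1-\alpha$.*

With $\mu_s=0$, this gives pointwise valid intervals of length $O_p(\rho_n)$ in every dimension.

## 4 TSMS with an Aligned First Stage

Since $h_0$ vanishes on $H$, smoothing along $H$ adds close pairs without adding bias there. This suggests a wider window in the tangential directions.

Let $\lambda$ now be an even, continuous, compactly supported function with $\lambda(0)>0$, $\int\lambda=1$, and vanishing moments of orders $1,\dots,s-1$. Put $\mu_s:=\int a^s\lambda(a)\,da$. Let $L$ be continuous and compactly supported, with $L(0)>0$ and $\int_{\mathbb R^{d-1}}L(\|z\|)\,dz=1$. For a unit vector $\vartheta$ define
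$$K_{n,\vartheta}(u):=\frac1{bc^{d-1}}\lambda\Big(\frac{u'\vartheta}b\Big)L\Big(\frac{\|u-\vartheta\vartheta'u\|}c\Big),\qquad b:=n^{-\frac1{2s+1}},\quad c:=n^{-\frac1{2d}}.$$
Let $\alpha_k:=\max\{n^{-1/3}(b+c)^k,b^s\}$, and let $\Theta_k$ be a deterministic maximal $\alpha_k$-separated subset of the sphere.

Start from any $\hat\theta^{(0)}$ with error $O_p(n^{-1/3})$; Theorem 1 supplies one in every dimension. Given $\hat\theta^{(k)}$, round it to a nearest point $\vartheta\in\Theta_k$. Let $\hat\theta^{(k+1)}$ be the TSMS estimator with first-stage kernel $K_{n,\vartheta}$. Every step uses the full sample.

**Theorem 4 (Removal of the Phase Transitions).** *Let Assumptions 1 and 2(b) hold with $\varrho<1$, and put $m:=\lceil\max\{2s+1,2d\}/6\rceil$. For every $d\ge2$,*
$$n^{\frac s{2s+1}}(\hat\theta^{(m)}-\theta_0)\xrightarrow{d}\mathcal N\big(V_1^{-1}\bar A,\ V_1^{-1}\Omega V_1^{-1}\big),\qquad \bar A:=\frac{\mu_s}{s!}\int_{H_1}\omega p\,\partial_1^s(h_0p)\,z\,dz.$$

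## 5 Conclusion

With an isotropic kernel, the error of the TSMS estimator is determined by the smoothing bias, the SMS noise, the noise from close pairs, and the weight each observation gives itself. The pair noise produces the first phase transition. The own-observation weight produces the second and keeps the optimal rate from becoming slower than $n^{-1/3}$. Aligning the kernel removes both transitions.

Our lower bounds concern the kernels of Assumption 2 with deterministic bandwidths. We have not treated the multi-index criterion of GXX, which is nonlinear in $\hat h$.

## Appendix A: Proofs

To cover Corollary 1 and Theorem 4, we prove Lemmas 1(i), 2 and 3 under a more general condition than Assumption 2(a).

**Condition G.** The kernel $K_n$ is deterministic and $\int K_n=1$. For some $b,c\to0$ and $v:=bc^{d-1}$, the function $\tilde K_n(u):=vK_n(bu_1,cu_\perp)$ satisfies $|\tilde K_n(u)|\le Ce^{-\|u\|/C}$. It converges locally uniformly to an even continuous $K$ with $K(0)>0$. The CDF $F$ may depend on $n$, provided that $h_0$ and $\nabla h_0$ converge uniformly to those of a fixed model satisfying Assumption 1.

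Under Condition G, $v$ replaces $b^d$ in $r_n$ and $\gamma_2$, and $V_\pi$ refers to the limiting model. The kernel in (3) has $c=b$.

Since $K_n(0)\asymp1/v$, both $(1-\pi_n)^2$ and $\pi_n^2/(nv)$ are $O(1/(1+nv))$. The definition of $r_n$ therefore gives
$$\frac{(1-\pi_n)^2}n+\frac{\pi_n^2}{n^2v}\lesssim r_n^3,\qquad \min\Big\{\frac1{nr_n},\frac1{nb}\Big\}\le r_n^2,\qquad nr_n^2\to\infty. \tag{7}$$
We often use $|h_0(x)|\lesssim|x_1|$, which holds because $h_0$ is Lipschitz and vanishes on $H$.

### A.1 Lemmas on Entropy Integrals

Write $\mathbb G_n:=\sqrt n(\mathbb P_n-P)$. Let $U_n$ denote the average over ordered pairs $i\ne j$, and let $\phi^\circ:=(I-P)\otimes(I-P)\phi$ be the degenerate part of a function of two observations. The next two lemmas are standard; for the second, compare Nolan and Pollard (1987) and Sherman (1994).

**Lemma 4.** *Let $\{\phi_t\}$ be indexed by a subset of the ball of radius $\delta$ about $t_0\in\mathbb R^d$, with $\phi_{t_0}=0$. Suppose that*
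$$P\sup_{\|t-\bar t\|\le\eta}(\phi_t-\phi_{\bar t})^2\le\sigma^2\eta/\delta$$
*for every index $\bar t$ and every $\eta\le\delta$. Then $\mathbb E\sup_t|\mathbb G_n\phi_t|\lesssim\sigma$. If the class depends on $n$, with $\delta,\sigma$ fixed and $\sup_t\|\phi_t\|_\infty=o(\sqrt n)$, then $\mathbb G_n\phi_t$ is asymptotically equicontinuous.*

*Proof.* The envelope has $L_2(P)$ norm at most $\sigma$. A net of mesh $\varepsilon^2\delta$ gives $N_{[]}(2\varepsilon\sigma)\lesssim\varepsilon^{-2d}$. The expected supremum is at most a constant times the bracketing integral up to the envelope norm (van der Vaart, 1998, Corollary 19.35). This proves the first claim.

For the second, apply Lemma 19.34 of the same book to the differences $\phi_t-\phi_{\bar t}$ with $\|t-\bar t\|\le\eta$, whose envelope we call $\Phi$. The resulting bound is the bracketing integral up to $C\sqrt\eta$ plus $\sqrt nP\Phi\mathbb 1\{\Phi>a_\eta\sqrt n\}$, for some $a_\eta>0$. The last term is eventually zero, and the integral tends to zero with $\eta$, uniformly in $n$. ∎

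**Lemma 5.** *Let $\Phi$ be a square-integrable function of two observations. Let $\mathcal F$ contain zero and consist of functions $\Phi\cdot(\mathbb 1\{X_i'\theta\ge0\}-\mathbb 1\{X_i'\tilde\theta\ge0\})$. Then, with a constant depending only on $d$,*
$$\mathbb E\sup_{\phi\in\mathcal F}|U_n\phi^\circ|\lesssim n^{-1}\Big(\mathbb E\sup_{\phi\in\mathcal F}U_n\phi^2\Big)^{1/4}(\mathbb E\Phi^2)^{1/4}\le n^{-1}(\mathbb E\Phi^2)^{1/2}.$$

*Proof.* For symmetric kernels, the expected suprema of a U-process and of its decoupled version agree up to constants (de la Peña and Giné, 1999, Theorem 3.1.1). Make the kernel symmetric, decouple, symmetrize with random signs in each argument, and undo the decoupling. This bounds the left side by a constant times $\mathbb E\sup|U_n[e_ie_j\phi]|$.

Given the observations, this is a Rademacher chaos of order two. By Corollary 5.1.8 of the same book, its expected supremum is at most a constant times
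$$n^{-1}\int_0^{\sigma_n}\log\big(1+N(\varepsilon,\mathcal F,L_2(U_n))\big)\,d\varepsilon,\qquad \sigma_n^2:=\sup U_n\phi^2 .$$
Half-spaces form a VC class, so the integrand is $\lesssim(\tau_n/\varepsilon)^{1/2}$ with $\tau_n^2:=U_n\Phi^2$. The integral is therefore $\lesssim(\sigma_n\tau_n)^{1/2}$. Hölder's inequality completes the proof. ∎

### A.2 Proof of Lemma 1

(i) We first show that
$$|g_n(a,z)-g_n(0,z)|\lesssim|a|,\qquad \frac{g_n(a,z)-g_n(0,z)}a\to p(z)f(0|z). \tag{8}$$
The bound is uniform in $a$ and $z\in H$. The limit holds for each $z\in H_1$ as $n\to\infty$ and $a\to0$.

The difference in (8) equals $\int K_n(z-x)[g(x+a\theta_0)-g(x)]\,dx$. Where both arguments of $g$ lie in $\mathbb B$, the bracket divided by $a$ is bounded. It tends to $\partial_1g(z)=p(z)f(0|z)$ as $x\to z$ and $a\to0$.

Where exactly one argument lies in $\mathbb B$, the bracket is $O(|x_1|+|a|)$. This set meets each line parallel to $\theta_0$ in length at most $2|a|$. Also
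$$|x_1K_n(z-x)|\lesssim c^{-(d-1)}e^{-\|z-x_\perp\|/(Cc)}.$$
So this set contributes $O(|a|)$. For fixed $z\in H_1$ and small $a$, the set stays away from $z$, and the exponential tails make the contribution $o(|a|)$. This proves (8). Note also that $\beta_n\lesssim b$, because $|g(x)|\lesssim|x_1|$.

With $m_n:=\pi_ng_n+(1-\pi_n)h_0$ we have $\mathbb EM_n(\theta)=\int D_\theta\,p\,m_n$. Hence
$$\mathbb EM_n(\theta_0+t)=\int_{H_1}\int_{-z't}^0(\omega p)(a,z)\,m_n(a,z)\,da\,dz.$$
Split $m_n(a,z)$ into $\pi_ng_n(0,z)$ and $m_n(a,z)-m_n(0,z)$. Since $\int_{H_1}|(\omega p)(a,z)-(\omega p)(0,z)|\,dz\lesssim|a|$, the first part gives $\pi_nB_n't+O(\beta_n\|t\|^2)$. By (8) and dominated convergence, the second gives $-\frac12t'V_{\pi_n}t+o(\|t\|^2)$.

(ii) Spherical symmetry gives $\int(u'w)^kK(u)\,du=\|w\|^k\int u_1^kK(u)\,du$. As $g=0$ on $H$, Taylor's formula yields
$$b^{-s}g_n(z)\to\frac{\mu_s}{s!}\Delta^{s/2}g(z)\qquad\text{for each }z\in H_1.$$
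If $\varrho<1$, the Taylor remainder is uniformly $O(b^s)$ on $\|z\|<\varrho$.

If $\varrho=1$, then $s=2$. Both $K$ and $\mathbb B$ are invariant under $x_1\mapsto-x_1$. So for $z\in H$ we may replace $g$ in $g_n(z)$ by its even part in $x_1$, which is $O(x_1^2)$. Thus $\beta_n=O(b^s)$ in both cases, and dominated convergence gives the expansion of $B_n$. ∎

### A.3 Proof of Lemma 2

Let the mark $\chi_j$ be one of $\zeta_j$, $e_j/2$ and $h_0(X_j)$. Put
$$T_\theta(x):=\int K_n(u-x)D_\theta(u)p(u)\,du,\qquad \phi_\theta:=K_n(X_i-X_j)\chi_jD_\theta(X_i).$$
By the Hoeffding decomposition, $n^{-1}\sum_j\chi_jW_j(\theta)$ minus its mean equals
$$(1-\pi_n)(\mathbb P_n-P)[\chi D_\theta]+\pi_n(\mathbb P_n-P)[\chi T_\theta]+\pi_nU_n\phi_\theta^\circ+\pi_n(\mathbb P_n-P)[g_n^\chi D_\theta]. \tag{9}$$
Here $g_n^\chi=0$ for the first two marks and $g_n^\chi=g_n$ for the third. The three marks give $N_n$, $N_n^*$ and $R_n$, respectively.

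Fix $\bar\theta$ with $\|\bar\theta-\theta_0\|\le\delta$, and let $\eta\le\delta$. The slab $\mathcal E:=\{x\in\mathbb B:|x'\bar\theta|\le\eta\}$ has volume $O(\eta)$ and lies in $\{|x_1|\le2\delta\}$. For $\|\theta-\bar\theta\|\le\eta$,
$$|D_\theta-D_{\bar\theta}|\lesssim\mathbb 1_{\mathcal E},\qquad |T_\theta-T_{\bar\theta}|(x)\lesssim\psi(x):=\int_{\mathcal E}|K_n(u-x)|\,du.$$
If $\delta\le1$, the slab meets each line parallel to $\theta_0$ in length at most $4\eta$, so $\psi\lesssim\eta/b$. In all cases, therefore,
$$\psi\lesssim\min\{1,\delta/b\},\qquad \int\psi\lesssim\eta,\qquad \int x_1^2\psi\lesssim\eta(b+\delta)^2. \tag{10}$$

Apply Lemma 4 to the first two terms of (9). Apply Lemma 5 to the third, with
$$\Phi=K_n(X_i-X_j)\chi_j\omega(X_i)\mathbb 1\{|X_{i1}|\le\delta\},\qquad \mathbb E\Phi^2\lesssim\delta/v.$$
The three expected suprema are bounded by constants times
$$(1-\pi_n)\sqrt{\frac\delta n},\qquad \sqrt{\frac{\delta\min\{1,\delta/b\}}n},\qquad \pi_n\sqrt{\frac\delta{n^2v}}.$$
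Each is $O(r_n\delta)$ by (7), because $\delta\ge r_n$.

For $\chi=h_0$, the bound $|h_0|\lesssim|x_1|$ multiplies each of these by $O(b+\delta)$. This follows from (10) and from $\mathbb E\Phi^2\lesssim(b+\delta)^2\delta/v$. Finally, (8) gives $|g_n|\lesssim\beta_n+\delta$ on $\mathcal E\cap\{\omega>0\}$. Lemma 4 then bounds the last term of (9) by a constant times $\pi_n(\beta_n+\delta)\sqrt{\delta/n}$. ∎

### A.4 Proof of Lemma 3

**Step 1: second moments.** Fix $t,\tilde t\in H$. Let $D$, $T$ and $W_j$ denote the differences of $D_\theta$, $T_\theta$ and $W_j(\theta)$ between $\theta_0+rt$ and $\theta_0+r\tilde t$. We claim that
$$\frac{\mathbb EW_1^2}{4nr^4}\to\Gamma(t-\tilde t). \tag{11}$$
Conditioning on $X_1$ gives
$$\mathbb EW_1^2=\int\big((1-\pi_n)D+\pi_nT\big)^2p+\frac{\pi_n^2}{n-1}\Big[\iint K_n(u-x)^2D(u)^2p(u)p(x)\,du\,dx-\int T^2p\Big].$$
By (7) and (10), $\int T^2p\lesssim nr^4$, so the last integral contributes $o(1)$ to (11).

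Rescaling $u-x$ and $u_1$ shows that the double integral is $(4r/v)(\Gamma_0(t-\tilde t)+o(1))$. Moreover, $\pi_n^2/(n^2vr^3)$ tends to $\gamma_2$ in Regime I and to $\pi(1-\pi)/K(0)$ in Regime II. This gives the $\Gamma_0$ term of $\Gamma$.

For the first integral we use
$$T(x_1,z)=\int\tilde K_n(u)\,(Dp)(x_1+bu_1,z+cu_\perp)\,du.$$

Suppose that $\ell=\infty$, so that $r/b\to0$. At $x_1=b\xi$, the integration in $u_1$ is over an interval of signed length $(r/b)(z+cu_\perp)'(t-\tilde t)$ that shrinks to $-\xi$. Hence, for $z\in H_1$,
$$(b/r)\,T(b\xi,z)\to\lambda(\xi)(\omega p)(z)\,z'(t-\tilde t), \tag{12}$$
with a dominating function $Ce^{-|\xi|/C}$. It follows that
$$\int T^2p=\frac{4r^2}b\big((t-\tilde t)'\Omega(t-\tilde t)+o(1)\big),\qquad \int|DT|\,p\lesssim\frac{r^2}b .$$
Also $\int D^2p=r\big(\int_{H_1}\omega^2p\,|z'(t-\tilde t)|\,dz+o(1)\big)$.

In Regime I only the $T^2$ term survives, since $\pi_n\to1$ and $(1-\pi_n)^2/(nr^3)\lesssim1/(nv)\to0$. In Regime II only the $D^2$ term survives, since $nbr^2\to\infty$. Both agree with (11).

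Suppose instead that $\ell<\infty$, so that $b/r\to\ell$ and $nr^3=1$. For almost every $(\xi,z)\in\mathbb R\times H_1$,
$$D(r\xi,z)\to\omega(z)\big[I_0(\xi,z't)-I_0(\xi,z'\tilde t)\big],$$
$$T(r\xi,z)\to(\omega p)(z)\big[I_\ell(\xi,z't)-I_\ell(\xi,z'\tilde t)\big].$$
Both are dominated by $Ce^{-|\xi|/C}$. Dominated convergence and a translation in $\xi$ complete the proof of (11).

**Step 2: finite-dimensional distributions.** Now let $D$ and $W_j$ be a fixed linear combination of the $D_\theta$ and $W_j(\theta)$ at finitely many points $\theta_0+rt_l$. For $i\ne j$, Condition G, (7) and (11) give
$$|k_{ij}|\lesssim1,\qquad \mathbb E\big[|k_{ij}|\mid X_i\big]+\mathbb E\big[|k_{ij}|\mid X_j\big]\lesssim\frac1n,$$
$$\mathbb E\,k_{ij}^2D(X_i)^2\lesssim r^4,\qquad \mathbb EW_j^2\lesssim nr^4. \tag{13}$$
Given $X_1$, the variable $W_1$ is a sum of independent bounded terms, and its mean and variance are bounded. Expanding its fourth moment gives $\mathbb E[W_1^4|X_1]\lesssim\mathbb E[W_1^2|X_1]$. Thus $\mathbb EW_1^4\lesssim nr^4$.

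We next show that $J:=\sum_jW_j^2$ concentrates. Let $W_j^{(1)}:=W_j-k_{1j}D(X_1)$ and $J_1:=\sum_{j\ne1}(W_j^{(1)})^2$, which does not involve $X_1$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives $\operatorname{Var}J\le n\mathbb E(J-J_1)^2$, where
$$J-J_1=W_1^2+D(X_1)^2\sum_{j\ne1}k_{1j}^2+2D(X_1)\sum_{j\ne1}k_{1j}W_j^{(1)}.$$
The first two terms have second moments $O(nr^4)$, by the fourth moment bound and (13). By the Cauchy–Schwarz inequality, the second moment of the third is at most a constant times
$$\sum_{j,l\ne1}\mathbb E\,|k_{1l}||k_{1j}|\,(W_j^{(1)})^2.$$

For $l=j$, integrating out $X_1$ bounds each summand by $O(r^4)$. For $l\ne j$, write $W_j^{(1)}=W_j^{(1,l)}+k_{lj}D(X_l)$. Here $W_j^{(1,l)}$ involves neither $X_1$ nor $X_l$, and its second moment is $O(nr^4)$. Integrating out $X_l$ and then $X_1$ bounds its contribution by $O(n^{-2}\cdot nr^4)$. For the other piece, bounding $|k_{1l}|$ by a constant and integrating out $X_1$ gives $O(r^4/n)$.

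The whole sum is therefore $O(nr^4)$, and $\operatorname{Var}J\lesssim n^2r^4$. By (7), $(J-\mathbb EJ)/(n^2r^4)\to0$ in probability. The weighted bounds in Section A.3 also give
$$\mathbb E\,h_0(X_1)^2W_1^2\lesssim(b+r)^2nr^4.$$

Given the covariates, $(nr^2)^{-1}\sum_j\zeta_jW_j$ is a sum of independent centered variables, and $\zeta_j$ has variance $\frac14-h_0(X_j)^2$. By the preceding bounds, (11) and polarization, the conditional variance of this sum converges in probability to the variance of the corresponding combination of the $G(t_l)$. Its Lyapunov sum is at most
$$(nr^2)^{-4}\sum_jW_j^4=O_p\big((nr^2)^{-2}\big)=o_p(1).$$
The conditional central limit theorem gives finite-dimensional convergence. The same argument applies to the marks $e_j/2$, given all the data.

**Step 3: equicontinuity.** Restrict to $\|t\|\le R$ and divide (9) by $r^2$. Its last term is zero. Its first two terms equal $\mathbb G_n$ applied to
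$$\frac{\chi\,\big((1-\pi_n)D_{\theta_0+rt}+\pi_nT_{\theta_0+rt}\big)}{\sqrt n\,r^2}.$$
By (7) and (10), this class satisfies Lemma 4 with fixed $\sigma$ and is uniformly $o(\sqrt n)$.

For the third term we argue along subsequences. If $nv\to0$, then $\pi_n^2/(n^2v)=o(r^3)$, and Lemma 5 makes the term negligible. So suppose that $nv$ is bounded away from zero.

Let $\mathcal F_\eta$ consist of the differences $\phi_{\theta_0+rt}-\phi_{\theta_0+r\tilde t}$ with $\|t-\tilde t\|\le\eta$. With $\bar t$ ranging over a finite $\eta$-net,
$$\sup_{\mathcal F_\eta}U_n\phi^2\lesssim\max_{\bar t}U_n\big[K_n(X_i-X_j)^2\,\mathbb 1\{|X_i'(\theta_0+r\bar t)|\le2\eta r\}\big].$$
Each U-statistic on the right has mean $O(\eta r/v)$. Its kernel is $O(v^{-2})$, and both conditional means of the kernel are $O(v^{-1})$. Its variance is therefore
$$O\Big(\frac r{nv^2}+\frac r{n^2v^3}\Big)=o\Big(\frac{r^2}{v^2}\Big).$$
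Hence $\mathbb E\sup_{\mathcal F_\eta}U_n\phi^2\lesssim(\eta+o(1))r/v$. Lemma 5 and (7) give
$$\limsup_n\ \pi_nr^{-2}\,\mathbb E\sup_{\mathcal F_\eta}|U_n\phi^\circ|\lesssim\eta^{1/4}.$$
This proves asymptotic equicontinuity of both processes. Markov's inequality gives the conditional version for $N_n^*$. Together with Step 2, this proves the lemma. ∎

### A.5 Proof of Theorem 1(i) and (iii)

We prove under Condition G that
$$\|\hat\theta-\theta_0\|=O_p(\bar\delta_n),\qquad \bar\delta_n:=r_n+\pi_n\beta_n. \tag{14}$$
Part (i) then follows from Lemma 1(ii).

We have $h_0D_\theta\le0$ everywhere. On a small ball about the origin, $|h_0|\gtrsim|x_1|$, and $\omega$ and $p$ are bounded away from zero. The integral of $x_1(\mathbb 1\{x_1\ge0\}-\mathbb 1\{x'\theta\ge0\})$ over that ball is a positive multiple of $1-\theta'\theta_0=\frac12\|\theta-\theta_0\|^2$. So, for some $c_0>0$ and all unit $\theta$,
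$$\mathbb EM_n(\theta)\le-c_0\|\theta-\theta_0\|^2+\pi_n\int|D_\theta|\,|g_n-g|\,p. \tag{15}$$
Now $\|g_n-g\|_1\to0$, and $\sup|N_n+R_n|=o_p(1)$ by Lemma 2 with $\delta=2$. Since $M_n(\hat\theta)\ge0$, the estimator is consistent.

Within a small fixed neighborhood of $\theta_0$, consider the shells $2^{k-1}\bar\delta_n<\|\theta-\theta_0\|\le2^k\bar\delta_n$. As $\|B_n\|\lesssim\beta_n$, Lemma 1(i) gives $\mathbb EM_n\le-c_14^k\bar\delta_n^2$ on the $k$-th shell, for some $c_1>0$ and all large $k$ and $n$. By Lemma 2 and Markov's inequality, $\hat\theta$ falls in that shell with probability
$$O\big(2^{-k}+2^{-k/2}(n\bar\delta_n)^{-1/2}\big).$$
Summing over $k\ge k_0$ and letting $k_0\to\infty$ proves (14).

For (iii), if $nb^d\le1$ then $r_n=n^{-1/3}$. Otherwise
$$\delta_n\gtrsim\min\big\{n^{-1/3},\ b^s+(nb)^{-1/2}+(n^2b^d)^{-1/3}\big\}.$$
Balancing $b^s$ against each of the other two terms gives
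$$\delta_n\gtrsim\min\big\{n^{-1/3},\max\{n^{-s/(2s+1)},n^{-2s/(3s+d)}\}\big\}=\rho_n.$$
Substitution shows that the listed bandwidths attain $\rho_n$. In the last case, use $\delta_n\le nb^{d+s}+n^{-1/3}$. ∎

### A.6 Proof of Theorem 2

Write $V:=V_\pi$.

**Lemma 6.** *In either regime of Section 2.2 and for each $u\in H$, the process $G(t)+u't-\frac12t'Vt$ almost surely has a unique maximizer $S(u)$. Its law is that of $V^{-1}u+S(0)$. For every nonzero $w\in H$, the variable $w'S(0)$ has no atoms.*

*Proof.* We have $0<\Gamma(t)\lesssim\|t\|+\|t\|^2$ for $t\ne0$. Dudley's entropy bound gives continuous paths and $\mathbb E\sup_{\|t\|\le R}|G|\lesssim R$ for $R\ge1$. Hence $G(t)=o(\|t\|^2)$ almost surely as $\|t\|\to\infty$, and a maximizer exists.

A continuous Gaussian process on a $\sigma$-compact metric space whose increments all have positive variance almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Completing the square and using stationarity of the increments gives the law of $S(u)$.

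For the last claim, first exclude the case $\pi=1$, $0<\ell<\infty$. Then $G$ has an independent summand of one of two kinds. One is a nonzero multiple of $Z't$. The other is
$$\iint\sqrt{q(z)}\,I_0(\xi,z't)\,\mathcal W(d\xi,dz),$$
where $\mathcal W$ is white noise on $\mathbb R\times H_1$, and $q\ge0$ is bounded and positive near zero.

Shifting $\mathcal W$ by the square-integrable function $\sqrt{q(z)}\,z'\tilde u\,\mathbb 1\{|\xi|\le R\}$ adds $t'(\int qzz')\tilde u$ to the process on $\|t\|\le R$. Every linear function arises from such a shift, and likewise from a shift of $Z$. By the Cameron–Martin theorem, $G$ and $t\mapsto G(t)+u't$ therefore have equivalent laws on every ball.

Suppose that $\mathbb P(w'S(0)=x)=\varepsilon>0$. Choose $R$ with $\mathbb P(\|S(u)\|>R)<\varepsilon$ for all $\|u\|\le1$, and let $S_R(u)$ be the maximizer on the ball of radius $R$. Then $w'S_R(u)$ has an atom at $x+w'V^{-1}u$. By equivalence of the laws, so does $w'S_R(0)$. This gives uncountably many atoms, which is impossible.

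In the excluded case, $nb^d\to\infty$ while $nb^3$ is bounded. So $d=2$, and $H$ is spanned by a unit vector $e$. Moreover $\Gamma(\varepsilon e)/\varepsilon^2\to\tau^2>0$ as $\varepsilon\downarrow0$. Hence $(G(\varepsilon e),G(-\varepsilon e))/\varepsilon$ converges in law to $(\xi,-\xi)$ with $\xi\sim\mathcal N(0,\tau^2)$.

On $\{S(u)=0\}$ we have $G(\pm\varepsilon e)/\varepsilon\pm u'e\le C\varepsilon$ for both signs. The portmanteau theorem gives $\mathbb P(S(u)=0)\le\mathbb P(\xi+u'e=0)=0$. As $u$ is arbitrary, $S(0)$ has no atoms. ∎

We now prove the theorem. Since $M_n$ is homogeneous of degree zero, $\hat t:=\hat\theta/(\hat\theta'\theta_0)-\theta_0$ maximizes $M_n(\theta_0+\cdot)$ on $H$ with probability tending to one. Also $\hat t=\hat\theta-\theta_0+O_p(\delta_n^2)$.

If $\kappa<\infty$, then $\hat t/r$ is tight. By (4) and Lemmas 1–3, uniformly on compact sets,
$$r^{-2}M_n(\theta_0+rt)\rightsquigarrow G(t)+\kappa A't-\tfrac12t'Vt .$$
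Tight maximizers converge in law to the unique maximizer of a continuous limit (van der Vaart and Wellner, 1996, Theorem 3.2.2). Thus $\hat t/r\xrightarrow{d}S(\kappa A)$, and Lemma 6 gives (ii).

In Regime I, write $G(t)=\gamma_1^{1/2}Z't+\gamma_2^{1/2}G_0(t)$. Condition on $Z$ and complete the square, using the stationary increments of $G_0$. Rescaling with $\Gamma_0(at)=a\Gamma_0(t)$ for $a>0$ then gives (i).

If $\kappa=\infty$, localize at scale $\pi_nb^s$ instead. Lemma 2 makes both random terms negligible, so the limit criterion is $A't-\frac12t'Vt$. This gives (iii). ∎

### A.7 Proof of Theorem 1(ii) and Corollaries 1 and 2

*Theorem 1(ii).* If (5) fails, there are $\varepsilon_n\to0$ and a subsequence along which $\mathbb P(\|\hat\theta-\theta_0\|\le\varepsilon_n\delta_n)$ stays away from zero. Pass to a further subsequence covered by Theorem 2, whose normalizer is of order $\delta_n$. If $\kappa<\infty$, the limit has no atoms by Lemma 6. If $\kappa=\infty$, it is the nonzero constant $V_\pi^{-1}A$. Either case is a contradiction. ∎

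*Corollary 1.* Let $p$ be uniform. Let $F_*$ be a smooth CDF with bounded derivatives and positive density, affine on $[-1,1]$, with $F_*(0)=\frac12$. Choose a smooth compactly supported $\varphi$ with $\varphi(0)=0$ and $\int\varphi\lambda\ne0$. For large $n$,
$$F_n(\epsilon|x):=F_*(\epsilon)+b^s\varphi(\epsilon/b)\,x_2$$
satisfies Assumption 1 with common derivative bounds. Condition G holds because $s\ge2$.

By reflection symmetry, the affine part of $h_0$ contributes nothing to $g_n$ on $H$. Hence $b^{-s}g_n(z)$ is bounded on $H_1$ and converges to $pz_2\int\varphi\lambda$. So Lemma 1(ii) holds with $A$ replaced by
$$p^2\Big(\int\varphi\lambda\Big)\int_{H_1}\omega z_2\,z\,dz\ne0.$$
The proofs of Theorem 2 and Theorem 1(ii) now apply unchanged. ∎

*Corollary 2.* Use $b^{-d}$ in place of $K_n(0)$ in the definitions of $M_n$ and $\pi_n$. The own-observation term acquires the factor $b^dK_n(X_j,X_j)$, which is bounded above and away from zero. Taylor's formula gives $|g_n-g|\lesssim b^s$ on $\{\omega>0\}$, where now $g_n(x):=\int K_n(x,u)g(u)\,du$.

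The proof of Lemma 2 uses only the exponential bound on the kernel and the bound $|g_n|\lesssim\beta_n+|x_1|$ on $\{\omega>0\}$. It therefore applies with $b^s$ in place of $\beta_n$. Inequality (15) remains valid, and its last term is $O(\pi_nb^s\|\theta-\theta_0\|)$. The shell argument of Section A.5, with (15) in place of Lemma 1(i), completes the proof. ∎

### A.8 Proof of Theorem 3

It suffices to argue along subsequences covered by Theorem 2. The hypotheses give $\kappa<\infty$ and $\kappa A=0$, so $(\hat\theta-\theta_0)/r\xrightarrow{d}S(0)$.

For fixed $u\in\mathbb R^d$, the vector $\hat\theta+\eta_nu$ is a positive multiple of $\theta_0+t$, where $t\in H$ and $t=\eta_n(u_\perp+o_p(1))$. Lemmas 1 and 2 at scale $\eta_n$ give
$$M_n(\hat\theta+\eta_nu)=-\tfrac12\eta_n^2u'Vu+o_p(\eta_n^2).$$
Hence $\hat V\xrightarrow{p}V+\theta_0\theta_0'$, which is positive definite on $\mathbb R^d$.

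So, for some $c_2>0$ and with probability tending to one,
$$N_n^*(\hat\theta^*)-N_n^*(\hat\theta)\ge c_2\|\hat\theta^*-\hat\theta\|^2-n^{-2}.$$
On this event, Lemma 2 gives probability $O(2^{-k})$ to
$$\big\{\|\hat\theta-\theta_0\|\le2^kr,\quad 2^{k-1}r<\|\hat\theta^*-\hat\theta\|\le2^kr\big\}.$$
Summing over large $k$ shows that $\hat\theta^*-\hat\theta=O_p(r)$.

Put $\tau_n:=\hat t/r=O_p(1)$, and evaluate (6) at the unit vector proportional to $\theta_0+r(\tau_n+t)$. After division by $r^2$, we obtain, uniformly on compact sets,
$$r^{-2}\big[N_n^*(\theta_0+r\tau_n+rt)-N_n^*(\theta_0+r\tau_n)\big]-\tfrac12t'Vt+o_p(1).$$
For $\tau$ in a bounded set, the maps $\phi\mapsto\phi(\tau+\cdot)-\phi(\tau)$ are uniformly Lipschitz between supremum norms on balls. Each of them preserves the law of $G$. Since $\tau_n$ is a function of the data, Lemma 3 shows that the display converges conditionally to $G(t)-\frac12t'Vt$.

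The argmax theorem gives conditional convergence of $(\hat\theta^*-\hat\theta)/r$ to $S(0)$. By Lemma 6, $w'S(0)$ has a continuous distribution function. Both distribution functions in the theorem therefore converge uniformly after scaling by $r$. The coverage statement follows (van der Vaart, 1998, Lemma 23.3). ∎

### A.9 Proof of Theorem 4

First consider a deterministic sequence $\vartheta_n$ with $\|\vartheta_n-\theta_0\|=O(\alpha_k)$. Let $O_n$ be a rotation taking $\theta_0$ to $\vartheta_n$, with $\|O_n-I\|=\|\vartheta_n-\theta_0\|$. Put $K(u):=\lambda(u_1)L(\|u_\perp\|)$ and $\Sigma:=\operatorname{diag}(b,c,\dots,c)$. Then
$$\tilde K_n(u)=K(\Sigma^{-1}O_n^{-1}\Sigma u).$$
Since $\alpha_k\lesssim n^{-1/3}=o(\min\{b,c\})$, Condition G holds. Moreover $nb^3\to\infty$, $nv\to\infty$, and
$$n^2vb^{3s}=n^{\frac{s+1}{2s+1}-\frac{d-1}{2d}}\to\infty.$$
We are therefore in Regime I, with $r_n=(nb)^{-1/2}=b^s$, $\gamma_1=1$ and $\gamma_2=0$.

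For $z\in H$ with $\|z\|<\varrho$ and large $n$,
$$g_n(z)=\int K(u)g(z-O_n\Sigma u)\,du=\int K(u)g(-bu_1,z-cu_\perp)\,du+O\big((b+c)\alpha_k\big).$$
Expand in the first coordinate only, using $g(0,z-cu_\perp)=0$ and the vanishing moments of $\lambda$. Uniformly in $z$,
$$g_n(z)=\frac{\mu_s}{s!}b^s\,\partial_1^sg(z)+o(b^s)+O\big((b+c)\alpha_k\big). \tag{16}$$
By (14), the TSMS estimator with kernel $K_{n,\vartheta_n}$ has error $O_p(\alpha_{k+1})$.

Now let $k=m-1$. The choice of $m$ gives $n^{-1/3}(b+c)^m=O(n^{-1/2})$, so $(b+c)\alpha_{m-1}=o(b^s)$. By (16), $B_n=b^s(\bar A+o(1))$. Define
$$Z_n:=\frac1{\sqrt{nb}}\sum_j\zeta_j\,\lambda(X_{j1}/b)\,(\omega p)(X_{j\perp})\,X_{j\perp},$$
which does not depend on $\vartheta_n$.

In Step 1 of Section A.4, the own-observation term and the conditional variance of $W_1$ are now negligible. Together with (12), this gives
$$\mathbb E\big(r^{-2}N_n(\theta_0+rt)-Z_n't\big)^2\to0\qquad\text{for each }t\in H.$$
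By Lemma 3, the approximation is uniform on compact sets in probability, and $Z_n\xrightarrow{d}\mathcal N(0,\Omega)$. The localized criterion is thus $(Z_n+\bar A)'t-\frac12t'V_1t+o_p(1)$. Tightness and strict concavity give
$$b^{-s}(\hat\theta-\theta_0)=V_1^{-1}(Z_n+\bar A)+o_p(1). \tag{17}$$

It remains to allow data-dependent $\vartheta$, for which we use Le Cam's discretization device. Suppose that $\hat\theta^{(k)}-\theta_0=O_p(\alpha_k)$. For large $R$, the rounded value lies in
$$\Theta_k\cap\{\vartheta:\|\vartheta-\theta_0\|\le R\alpha_k\}$$
with probability arbitrarily close to one. This set is deterministic and its cardinality is bounded in $n$.

By a union bound, the conclusions proved for every deterministic sequence hold simultaneously over this set. Induction gives $\hat\theta^{(k)}-\theta_0=O_p(\alpha_k)$ for all $k\le m$. At the last step it gives (17) for $\hat\theta^{(m)}$, which proves the theorem. ∎
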